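# Best discrete least-squares approximation by first-degree splines with free knots: halving the exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cromme, Kunath and Krebs compute a global best least-squares approximation of $n$ data points by a broken line with $k$ free knots. For fixed $k$ they examine on the order of $n^k$ knot positions. We show that $O(n^{\lfloor k/2\rfloor+1}\log^2 n)$ arithmetic operations suffice. For rational data and arbitrary $k$ we obtain time $\min\{n^{k/2},1.273^n\}$ with memory $\min\{n^{k/4},1.128^n\}$, up to factors polynomial in the input length. The algorithms are exact and deterministic, and they allow positive weights. For weighted data and odd $k\ge3$, an exponent below $(k+1)/2$ would improve the classical bound for $k$-SUM.

*Key words:* broken lines, free knots, best approximation, least squares, exact algorithms, lower envelopes, $k$-SUM

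## 1. Introduction

Fitting a broken line with $k$ free knots to $n$ data points is a nonconvex problem. Cromme, Kunath and Krebs [1, Theorem 2.11], building on [2], proved that finitely many linear least-squares problems lead to a global solution. Their algorithm examines at least $\binom{n-2}{k}$ position vectors. This number has order $n^k$ for fixed $k$ and order $2^n/\sqrt n$ for $k=\lfloor n/2\rfloor$.

Enumeration also underlies the exact methods of Hudson [3] and of Arora et al. [4]. Mixed-integer formulations appear in [5, 6], one knot shared by several series is treated in [7], and approximation schemes are given in [8]. Fearnhead, Maidstone and Letchford [9] and Troeng and Fält [10] restrict the knots to a grid and propagate piecewise quadratic value functions, without a polynomial bound on the number of pieces. We know of no earlier exact method with worst-case time $n^{ck+O(1)}$ for a constant $c<1$.

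We reach $c=1/2$, with no assumption on the spacing or shape of the data. Put
$$N:=\sum_{j=0}^{k}\binom{n-1-j}{j}\le\min\{n^k,\varphi^n\},\qquad \varphi:=\frac{1+\sqrt5}{2}.$$
For rational data, Theorem 2.9 gives time $N^{1/2}$ and memory $N^{1/4}$, up to polynomial factors. For real data and fixed $k$, Theorem 3.1 gives the exponent $\lfloor k/2\rfloor+1$, which is smaller than $k$ for every $k\ge3$. Theorem 4.2 reduces $k$-SUM to the weighted problem with $k$ knots.

*Only isolated knots on data abscissae have to be enumerated. At such a knot the two sides of the spline interact through a single function value, so they can be enumerated separately and matched afterwards.*

The division into two lists is due to Horowitz and Sahni [11], and the use of four lists to save memory to Schroeppel and Shamir [12]. The decoupling at knots between abscissae comes from [1, 3], and the use of quadratics in an end value from [9, 10]. Our partial solutions are functions rather than numbers, so their combinations cannot be sorted as sums are in [12]. Lemma 2.7 supplies a replacement.

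We fix some notation. Let $x_1<\dots<x_n$ be abscissae with values $f_i$ and weights $w_i>0$, and let $1\le k\le n-3$. The set $S_k^1$ consists of the continuous piecewise linear functions on $[x_1,x_n]$ with at most $k$ knots. Put $s(X):=(s(x_i))_i$ and $E(v):=\sum_i w_i(f_i-v_i)^2$. We write $[a:b]$ for $\{a,\dots,b\}$. For rational input, $L\ge n$ denotes its binary length. Exponents written $O(1)$ are absolute constants.

**Definition 1.1 (Approximation problem).** Find $s^*\in S_k^1$ minimizing $E(s(X))$.

The problem of [1] is the case $w_i=1$, with $n=\mu+2$.

## 2. The algorithm and the main theorem

We first describe broken lines by their values. For a vector $v$ on $[a:b]$ and $a<i<b$ let
$$\delta_i(v):=\frac{v_{i+1}-v_i}{x_{i+1}-x_i}-\frac{v_i-v_{i-1}}{x_i-x_{i-1}}.$$

**Definition 2.1.** A *pattern* $P$ on $[a:b]$ is a family of disjoint *groups* in $[a+1:b-1]$. A group is either a *single* $\{i\}$ or a *pair* $\{i,i+1\}$ with a sign $\sigma=\pm1$.

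Let $\mathcal L(P)$ be the space of vectors with $\delta_i=0$ at every inner index not covered by a group. A vector $v\in\mathcal L(P)$ *obeys* $P$ if $\sigma\delta_i(v)\ge0$ and $\sigma\delta_{i+1}(v)\ge0$ for every pair.

**Lemma 2.2.**

(a) A vector $v\in\mathbb R^n$ equals $s(X)$ for some $s\in S_k^1$ iff it obeys a pattern with at most $k$ groups. Given $v$ and the pattern, $s$ is obtained in $O(n)$ operations.

(b) A best approximation $s^*$ exists. The vector $v^*=s^*(X)$ obeys a pattern $P^*$ with at most $k$ groups such that $v^*$ minimizes $E$ on all of $\mathcal L(P^*)$.

**Proof.** Write $s$ as an affine function plus at most $k$ hinges $\Delta(x-t)_+$. If $t=(1-\theta)x_i+\theta x_{i+1}$ with $0\le\theta\le1$, the hinge contributes $(1-\theta)\Delta$ to $\delta_i$, $\theta\Delta$ to $\delta_{i+1}$, and nothing elsewhere. Assign each index with $\delta_i\ne0$ to a hinge whose contribution has the sign of $\delta_i$. The indices assigned to one hinge, if any, form a group. So $s(X)$ obeys a pattern with at most $k$ groups that covers exactly the indices with $\delta_i\ne0$.

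Conversely, a single is produced by the hinge $\delta_i(x-x_i)_+$. A pair is produced by $\Delta=\delta_i+\delta_{i+1}$ and $\theta=\delta_{i+1}/\Delta$, and needs no hinge if $\Delta=0$. Subtracting these hinges from $v$ leaves the values of an affine function. This proves (a).

The feasible vectors thus form a finite union of closed cones, so $v^*$ exists. Let $P^*$ be its pattern from the first paragraph. All sign conditions hold strictly, so every vector of $\mathcal L(P^*)$ near $v^*$ is feasible. Hence $v^*$ is a local minimizer of the convex function $E$ on $\mathcal L(P^*)$, and therefore a global one. $\square$

We keep $v^*$ and $P^*$ fixed. For the rest of this section the input is rational. By Lemma 2.2(b) and Cramer's rule there is an absolute integer constant $c$ such that, with $H:=2^{L^c}$, all entries of $v^*$ lie in
$$Y:=\{r/r':\ r,r'\in\mathbb Z,\ |r|\le H,\ 1\le r'\le H\}.$$
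Distinct elements of $Y$ differ by at least $H^{-2}$.

Let $E_{a,b}$ be the part of $E$ belonging to $[a:b]$, with the term of $a$ halved if $a>1$ and that of $b$ halved if $b<n$. Then $E_{a,b}+E_{b,b'}=E_{a,b'}$.

**Definition/Conclusion 2.3.** Let $P$ be a pattern on $[a:b]$, $a<b$.

(a) A covered index is *isolated* if neither neighbor is covered. The set $T(P)$ of isolated indices is *sparse*, meaning that it contains no two consecutive integers.

(b) Cutting $[a:b]$ between every two adjacent covered indices gives the *segments* of $P$. An uncovered inner index lies in the same segment as both its neighbors. Hence $\mathcal L(P)$ is a direct product over the segments. The factor of a segment is defined by $\delta_i=0$ at those inner indices of the segment that are not in $T(P)$.

(c) Let $z_P(u,y)$ minimize $E_{a,b}$ on $\mathcal L(P)$ subject to $z_a=u$ and $z_b=y$. It depends affinely on $(u,y)$. By (b), $u$ affects only the first segment and $y$ only the last. Put
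$$q_P(u,y):=E_{a,b}(z_P(u,y)),\qquad \Omega_P:=\{(u,y)\in[-H,H]^2: z_P(u,y)\text{ obeys }P\}.$$
Then $q_P$ is a strictly convex quadratic, and $\Omega_P$ is a closed convex polygon, possibly degenerate or empty.

(d) Let $\gamma$ be the coefficient of $uy$ in $q_P$. Then $\Omega_P$ is a union of $O(n)$ *trapezoids*
$$\{(u,y):y\in J,\ \alpha(y)\le u\le\beta(y)\},$$
where $J$ is a closed interval, $\alpha\le\beta$ are affine on $J$, and one of the following holds:

- $\alpha,\beta$ are nondecreasing and $\gamma\le0$;
- $\alpha,\beta$ are nonincreasing and $\gamma\ge0$.

**Proof of (d).** If $P$ has one segment, it has no pair, and $\Omega_P$ is the whole square. Otherwise $\gamma=0$ by (c). Cut $\Omega_P$ along the lines $y=\text{const}$ through its vertices. If $\alpha$ and $\beta$ move in opposite directions on a part, the intervals $[\alpha(y),\beta(y)]$ are nested and share a point $u_0$. Cut that part again along $u=u_0$. $\square$

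Exponentially many patterns can have the same isolated indices. The next lemma shows that polynomially many of them suffice.

**Lemma 2.4.** Given $a<b$, a sparse set $T\subseteq[a+1:b-1]$ and $0\le j\le k$, one can compute in time $L^{O(1)}$ a list $\mathcal R(a,b,T,j)$ of $n^{O(1)}$ patterns on $[a:b]$, each with at most $j$ groups, that has the following property. If $P$ has at most $j$ groups, $T(P)=T$ and $\Omega_P\ne\emptyset$, then some listed $P'$ satisfies $\Omega_{P'}=\Omega_P$ and $q_{P'}\le q_P$.

**Proof.** A pattern with $T(P)=T$ is specified by its sequence of *marked segments*. The mark of an end index other than $a,b$ says whether it is a single or the left or right member of a pair, and gives the sign of that pair. There are $O(n^2)$ marked segments. Whether a sequence of them describes such a pattern is decided by conditions on single segments and on neighboring ones. Given $T$, the restriction of $z_P$ to a segment does not depend on the other segments.

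List all these patterns that have at most six segments and at most $j$ groups. For a longer pattern, call its first three and last three marked segments its *type*. There are $n^{O(1)}$ types.

A sign condition involves three consecutive entries of $z_P$. If one of them lies in the first or last segment, the condition is determined by the type. Every other sign condition is independent of $(u,y)$. Call $P$ *consistent* if all these other conditions hold, as they must when $\Omega_P\neq\emptyset$. Consistent patterns of one type have the same polygon, and their quadratics differ by constants.

It therefore suffices to list, for each type, a consistent pattern with at most $j$ groups whose inner segments have least total error, if one exists. Error and group count are additive along the sequence, and each consistency condition involves at most three consecutive segments. So this is a shortest path problem in an acyclic graph of polynomial size. A vertex records two consecutive marked segments and the number of groups begun so far. $\square$

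**Definition 2.5.** Let $A(l,j)$ be the number of sparse subsets of $[1:l]$ with at most $j$ elements. Thus $N=A(n-2,k)$, which is at most $n^k$ and at most the $n$-th Fibonacci number. A sparse set $T\subseteq[2:n-1]$ with $|T|\le k$ is *light* if it is empty or
$$A(\max T-\min T+1,\,|T|)\le N^{1/4}.$$
Since $A$ is monotone in both arguments, subsets of light sets are light.

**Lemma 2.6.**

(a) There are at most $1+nkN^{1/4}$ light sets. Those in a given interval can be enumerated with polynomial delay and memory.

(b) Every sparse $T\subseteq[2:n-1]$ with $3\le|T|\le k$ contains indices $\tau_1<\tau_2<\tau_3$ that divide the rest of $T$ into four light sets.

**Proof.** (a) Fix $\min T$ and $j=|T|$. Lightness then says that $T$ lies in a certain interval of $l$ integers with $A(l,j)\le N^{1/4}$. These sets can be listed in lexicographic order.

(b) Remove the shortest initial part of $T$ that is not light, and take its last element as $\tau_1$. Repeat twice on the remainder. If the remainder becomes light earlier, choose the missing dividing indices arbitrarily in $T$ and renumber.

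Otherwise three parts have been removed, and we must show that the remainder is light. Suppose not. Let the four parts have $j_r$ elements and span intervals of $l_r$ integers. No two of these intervals are adjacent, so a union of sparse subsets of them is sparse. This gives the contradiction
$$N\ge\prod_{r=1}^4A(l_r,j_r)>N.\qquad\square$$

An *arc* is a convex quadratic on a closed interval, taken to be $+\infty$ elsewhere. The interval may be a single point. The *envelope* of a family of arcs is their pointwise minimum. Its *cells* are the maximal intervals on which the same arc wins, or on which none is finite. Appendix A bounds the number of cells and shows how to merge envelopes.

In the next lemma, all given rational numbers have length $L^{O(1)}$, and $\log M\le L^{O(1)}$.

**Lemma 2.7.** Let $V$ be the envelope of $M$ arcs, finite on $[-H,H]$, with its cells stored in order. For a trapezoid of $\Omega_P$ put
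$$g(y):=\min_{\alpha(y)\le u\le\beta(y)}\bigl(V(u)+q_P(u,y)\bigr),\qquad y\in J.$$
In time $ML^{O(1)}$ and additional memory $L^{O(1)}$ one can output, from left to right, rational arcs that agree with $g$ on their intervals. These intervals cover $J\cap Y$ and overlap at most in end points. Each arc comes with a minimizer $u$ that is affine in $y$.

**Proof.** Replacing $u$ by $-u$ if necessary, assume that $\alpha,\beta$ are nondecreasing and $\gamma\le0$. Put $h(u,y):=V(u)+q_P(u,y)$. Since $V$ is lower semicontinuous, there is a least minimizer $u(y)$.

We show that $u(y)$ is nondecreasing, by the exchange argument of Topkis [13]. Suppose that $y<y'$ and $u':=u(y')<u:=u(y)$. Then
$$\alpha(y)\le\alpha(y')\le u'<u\le\beta(y)\le\beta(y'),$$
so both points are feasible for both parameters. We have $h(u,y)<h(u',y)$, and hence
$$h(u,y')-h(u',y')=h(u,y)-h(u',y)+\gamma(u-u')(y'-y)<0.$$
This contradicts the choice of $u'$.

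Thus the number $i(y)$ of the cell containing $u(y)$ is nondecreasing. If $i_1\le i(y)\le i_2$ is known, we find $i(y)$ in time $(i_2-i_1+1)L^{O(1)}$. For each of these cells, minimize its arc plus $q_P(\cdot,y)$ on the feasible part of the closure of the cell. Take the least value, break ties by the least $u$, and locate that $u$.

Now bisect $J$ recursively, treating left halves first. On an interval $[y,y']$ with known $i(y)$ and $i(y')$ there are three cases.

- **Case 1:** $i(y)=i(y')$. Let $p$ be the arc of this cell and $I$ its full interval. On $[y,y']$ we obtain $g$ by minimizing $p+q_P$ over $u\in I\cap[\alpha,\beta]$. The unconstrained minimizer is affine in the parameter. Clipping it to these bounds gives a piecewise affine function with $O(1)$ pieces. Output the corresponding arcs.
- **Case 2:** $i(y)<i(y')$ and $y'-y<H^{-2}$. The interval contains at most one point of $Y$, which continued fractions find in polynomial time. If there is one, treat it as a one-point interval by Case 1.
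- **Case 3:** Otherwise compute $i$ at the midpoint and treat both halves.

The recursion has depth $O(\log H)$. At each depth, the numbers $i(y')-i(y)+1$ in Cases 2 and 3 sum to at most twice the number of cells, which is $O(M\log(2M))$. Apart from $J$ itself, every interval in Case 1 arises from one in Case 2 or 3. This gives the time bound. Only the recursion stack has to be stored. $\square$

We call such an output process a *stream*. It can be suspended after each arc, and many streams can share the same stored $V$.

**Algorithm 2.8.** Choose an integer $S$ with $1\le S\le N^{1/4}$. Only the best candidate found so far is kept.

1. For every sparse $T\subseteq[2:n-1]$ with $|T|\le2$ and every $P\in\mathcal R(1,n,T,k)$ with $\Omega_P\ne\emptyset$, minimize $q_P$ on $\Omega_P$. The resulting vector $z_P$ is a candidate.

2. Run through all $1=\tau_0<\tau_1<\tau_2<\tau_3<\tau_4=n$ and all integers $j_r\ge0$ with $j_1+\dots+j_4\le k-3$. For $r=1,\dots,4$, enumerate the light subsets of $[\tau_{r-1}+1:\tau_r-1]$ in batches of $S$ sets, the last possibly smaller. Carry out steps 3 to 6 for every combination of four batches.

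3. Let $\mathcal Q_r$ consist of the empty pattern on $[\tau_{r-1}:\tau_r]$ and the lists $\mathcal R(\tau_{r-1},\tau_r,T,j_r)$ for all $T$ in the $r$-th batch.

4. For every trapezoid of every $P\in\mathcal Q_1$, minimize $q_P$ over $u$ by clipping. This gives $O(1)$ arcs in the value at $\tau_1$. Store the envelope $V$ of all these arcs. The empty pattern makes $V$ finite on $[-H,H]$.

5. Start the stream of Lemma 2.7 for every trapezoid of every $P\in\mathcal Q_2$. Merge the streams in a balanced binary tree, producing cells only on demand. The root delivers an envelope $G_-$ in the value at $\tau_2$. Obtain $G_+$ in the same way from $\mathcal Q_4$ and $\mathcal Q_3$, with the roles of the two end values exchanged.

6. Read $G_-$ and $G_+$ together from left to right. For every two intersecting cells with finite values, minimize the sum of their arcs on the intersection of the arcs' full intervals. The four underlying vectors $z_P$, joined at $\tau_1,\tau_2,\tau_3$, form a candidate.

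7. Convert the best candidate into a spline by Lemma 2.2(a).

**Theorem 2.9.** For all rational data and positive rational weights, Algorithm 2.8 returns a global best approximation from $S_k^1$. It uses time $(N/S^2)L^{O(1)}$ and memory $SL^{O(1)}$. For $S=\lfloor N^{1/4}\rfloor$ this gives
$$\text{time }\ N^{1/2}L^{O(1)}\le\min\{n^{k/2},\,1.273^n\}\,L^{O(1)},$$
$$\text{memory }\ N^{1/4}L^{O(1)}\le\min\{n^{k/4},\,1.128^n\}\,L^{O(1)}.$$
For $S=1$ it gives polynomial memory and time at most $1.619^nL^{O(1)}$.

**Proof.** *Feasibility.* A candidate of step 1 obeys a pattern with at most $k$ groups. A candidate of step 6 obeys the union of its four patterns and the three singles $\{\tau_r\}$. This union has at most $j_1+\dots+j_4+3\le k$ groups. So every candidate is feasible by Lemma 2.2(a).

*Optimality.* Put $T^*:=T(P^*)$. Let $a<b$ belong to $T^*\cup\{1,n\}$, and let $P$ consist of the groups of $P^*$ strictly between $a$ and $b$. Then $T(P)=T^*\cap[a+1:b-1]$. Replacing $v^*$ on $[a:b]$ by $z_P(v_a^*,v_b^*)$ keeps the vector in $\mathcal L(P^*)$. By Lemma 2.2(b) and strict convexity, the replacement changes nothing. So, if $j$ is at least the number of groups of $P$, Lemma 2.4 provides $P'\in\mathcal R(a,b,T(P),j)$ with
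$$(v_a^*,v_b^*)\in\Omega_{P'},\qquad q_{P'}(v_a^*,v_b^*)\le E_{a,b}(v^*).\tag{$*$}$$

If $|T^*|\le2$, then $(*)$ with $a=1$ and $b=n$ shows that step 1 finds an optimum.

Otherwise choose $\tau_1,\tau_2,\tau_3\in T^*$ by Lemma 2.6(b). Let $j_r$ count the groups of $P^*$ strictly between $\tau_{r-1}$ and $\tau_r$. Consider the batches that contain the four light parts of $T^*$. By $(*)$ for the first part,
$$V(v^*_{\tau_1})\le E_{1,\tau_1}(v^*).$$
Since $v^*_{\tau_2}\in Y$, Lemma 2.7 and $(*)$ for the second part give
$$G_-(v^*_{\tau_2})\le E_{1,\tau_2}(v^*).$$
Likewise $G_+(v^*_{\tau_2})\le E_{\tau_2,n}(v^*)$. The two cells containing $v^*_{\tau_2}$ therefore yield a candidate with error at most $E(v^*)$.

*Cost.* Step 1 is polynomial. By Lemma 2.6(a), step 2 has $n^{O(1)}N/S^4$ combinations. For each of them, the lists $\mathcal Q_r$ and the stored envelopes have size $SL^{O(1)}$. There are $Sn^{O(1)}$ streams, and each takes time $SL^{O(1)}$ and memory $L^{O(1)}$.

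By Lemma A.2, each level of a merging tree handles $S^2L^{O(1)}$ cells, and each node stores $O(1)$ cells at a time. The trees have depth $O(n)$. One combination thus costs time $S^2L^{O(1)}$ and memory $SL^{O(1)}$.

Every arc is computed from at most two patterns and $O(1)$ bisection points or points of $Y$. Its rational data therefore have length $L^{O(1)}$. Cell boundaries are algebraic of degree at most two and can be compared exactly in polynomial time. $\square$

## 3. Acceleration for a fixed number of knots

For small $k$ the polynomial factor in Theorem 2.9 matters. If more memory is available, it can be reduced by dividing the spline only once, at its middle group. In this section the data are real, and we count arithmetic operations and comparisons.

**Theorem 3.1.** For fixed $k$, arbitrary data and positive weights, a global best approximation from $S_k^1$ can be computed in $O(n^{\lfloor k/2\rfloor+1}\log^2n)$ operations.

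**Proof.** Put $h_-:=\lceil k/2\rceil-1$ and $h_+:=\lfloor k/2\rfloor$, so that $h_-+1+h_+=k$. If $P^*$ is empty, the regression line is optimal, and we include it as a candidate. Otherwise some group of $P^*$ has at most $h_-$ groups to its left and at most $h_+$ to its right. We try all $O(n)$ choices of this group. Each side then has at most $M=O(n^{h_+})$ patterns.

The space $\mathcal L(P)$ has a basis consisting of the values of $1$, $x$ and $(x-x_l)_+$ for the covered indices $l$. The coefficients of these hinges are the numbers $\delta_l$. Compute once the partial sums of
$$w_i,\quad w_ix_i,\quad w_ix_i^2,\quad w_if_i,\quad w_ix_if_i,\quad w_if_i^2.$$
Then each least-squares problem below takes $O(1)$ operations, including its error and its sign conditions.

**Case 1: the group is a single $\{i\}$.** For every left pattern $P$, minimize $E_{1,i}$ on $\mathcal L(P)$ subject to $v_i=y$. The minimizer is affine in $y$ and obeys $P$ on a closed interval of values $y$. If that interval is nonempty, the error defines an arc. Treat the right patterns on $[i:n]$ in the same way. Compute both envelopes and combine them as in step 6 of Algorithm 2.8. By Lemma A.2 this takes $O(M\log^2(2M))$ operations.

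**Case 2: the group is a pair $\{i,i+1\}$ with sign $\sigma$.** For every left pattern $P$ on $[1:i]$, minimize $\sum_{l\le i}w_l(f_l-v_l)^2$ on $\mathcal L(P)$. Keep the minimizer if it obeys $P$, and let $\ell$ be the line through its last two points. Do the same on $[i+1:n]$, where $\ell'$ is the line through the first two points.

The concatenated vector has
$$\delta_i=\frac{(\ell'-\ell)(x_{i+1})}{x_{i+1}-x_i},\qquad \delta_{i+1}=\frac{(\ell-\ell')(x_i)}{x_{i+1}-x_i}.$$
So it obeys the combined pattern iff
$$\sigma\ell(x_{i+1})\le\sigma\ell'(x_{i+1})\quad\text{and}\quad\sigma\ell(x_i)\ge\sigma\ell'(x_i).$$

Sweep through all lines in increasing order of $\sigma$ times their value at $x_{i+1}$, taking left lines first in ties. Insert each left line into a balanced search tree with key $\sigma\ell(x_i)$, which stores the least error in every subtree. Each right line then finds its best compatible partner by one range query. This takes $O(M\log(2M))$ operations.

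All candidates are feasible by Lemma 2.2(a). For the correct middle group, the two parts of $v^*$ are among the minimizers just computed. Otherwise, replacing one part would lower $E$ within $\mathcal L(P^*)$. So the best candidate is optimal. Summing over the $O(n)$ middle groups gives the bound. $\square$

## 4. An example and an application to $k$-SUM

**Example 4.1.** Three free knots need $O(n^2\log^2n)$ operations, and seven need $O(n^4\log^2n)$. For $n=40$ and $k=7$, Table 1 of [1] lists $799\,538\,175$ regular position vectors. Here $N=4\,811\,885$, so $N^{1/2}<2194$ and $N^{1/4}<47$. These figures omit the large polynomial factor of Theorem 2.9. They are not running times, and the algorithms have not been implemented.

We now ask whether the exponent can be lowered again. In $k$-SUM one is given nonempty sets $A_1,\dots,A_k$, each of at most $m$ integers from $[-U,U]$, where $U\ge1$ is an integer. The question is whether $a_1+\dots+a_k=0$ for some $a_j\in A_j$. The classical algorithm has exponent $\lceil k/2\rceil$ in $m$; see Abboud and Lewi [14].

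**Theorem 4.2.** From a $k$-SUM instance one can construct, in $O(km\log(2m))$ operations, a threshold and $n=O(km)$ weighted data points with the following property. The least error in $S_k^1$ is at most the threshold iff the instance has a solution. Only two weights occur, and all numbers are rationals with $O(\log(2kmU))$ bits.

**Proof.** Put $B:=2kmU$ and $\varepsilon:=B^{-C}$ for a sufficiently large absolute integer $C$. The symbol $O^*$ hides factors $B^{O(1)}$ whose exponents do not depend on $C$.

*Construction.* On $[-1,2k+1]$ define the zigzag function
$$z(x):=(-1)^j(x-2j)\quad\text{for }|x-2j|\le1,\quad j=0,\dots,k.$$
For $j=1,\dots,k$ let $Z_j:=\{2j-1+\varepsilon^3a:a\in A_j\}$ and
$$G(x):=(-1)^j\operatorname{dist}\bigl(x,\,Z_j\cup\{2j-2,2j\}\bigr)\quad\text{on }[2j-2,2j].$$
Put $G:=0$ outside $[0,2k]$.

The abscissae are the knots of $G$ and the multiples of $\frac12$ in $[-1,2k+1]$. The points $-1$, $2k+1$ and the even integers are *heavy* and have weight $\varepsilon^{-3}$. All other points have weight $1$. Let $c_i\in[-2,2]$ be the jump of $G'$ at $x_i$, and set
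$$f_i:=z(x_i)-\frac{\varepsilon c_i}{2w_i}.$$

Since $G$ has compact support, $\sum c_i=\sum c_ix_i=0$ and $G(t)=\sum c_i(x_i-t)_+$. Let $s$ have knots $t_l$ with slope jumps $\Delta_l$, and write $\|\cdot\|$ for the weighted norm on the abscissae. Expanding the square gives $E(s(X))=\Phi_0+\Phi(s)$, where $\Phi_0:=\|f-z\|^2-\varepsilon\sum c_iz(x_i)$ and
$$\Phi(s):=\|s-z\|^2+\varepsilon\sum_ic_is(x_i)=\|s-z\|^2+\varepsilon\sum_l\Delta_lG(t_l).$$
The threshold is $\Phi_0+\varepsilon^5$.

*A solution gives a good spline.* Suppose that $\sum a_j=0$. Put $\theta_j:=\varepsilon^3a_j$, $r_0:=1$ and
$$r_j:=r_{j-1}\frac{1+\theta_j}{1-\theta_j}=1+2\varepsilon^3(a_1+\dots+a_j)+O^*(\varepsilon^6).$$
The lines $(-1)^jr_j(x-2j)$, $j=0,\dots,k$, form a spline $s$ with knots $t_j=2j-1+\theta_j$, and $G(t_j)=0$. We have $s-z=O^*(\varepsilon^3)$ everywhere. At the heavy points $s-z$ vanishes, except at $2k+1$, where it is $O^*(\varepsilon^6)$. Thus $\Phi(s)=O^*(\varepsilon^6)\le\varepsilon^5$.

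*A good spline gives a solution.* Suppose that $s\in S_k^1$ and $\Phi(s)\le\varepsilon^5$. With $\rho:=\|s-z\|$ we have $|s(x_i)|\le1+\rho$. Hence $\rho^2\le\varepsilon^5+2n\varepsilon(1+\rho)$, so $\rho=O^*(\sqrt\varepsilon)$. The second difference of $s$ at $2j-1$ with step $\frac12$ is therefore
$$\sum_l\Delta_l\bigl(\tfrac12-|t_l-2j+1|\bigr)_+=(-1)^j+O^*(\sqrt\varepsilon).$$
So each of the $k$ disjoint intervals $|x-2j+1|<\frac12$ contains a knot. As $s$ has at most $k$ knots, each contains exactly one, say $t_j=2j-1+\theta_j$, and $(-1)^j\Delta_j\ge1$.

It follows that $\Delta_jG(t_j)\ge|G(t_j)|$, so all terms in the second expression for $\Phi$ are nonnegative. Consequently $|s-z|\le\varepsilon^4$ at the heavy points, and $|G(t_j)|\le\varepsilon^4$. Since $t_j$ is more than $\frac12$ away from the even integers, some $a_j\in A_j$ satisfies $|\theta_j-\varepsilon^3a_j|\le\varepsilon^4$.

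Let $(-1)^jr_j$ be the slope of $s$ at $2j$. The bounds at the heavy points and continuity at $t_j$ give
$$|r_0-1|\le2\varepsilon^4,\qquad|r_k-1|\le2\varepsilon^4,\qquad|r_{j-1}(1+\theta_j)-r_j(1-\theta_j)|\le2\varepsilon^4.$$
By induction, $|r_j-1|\le\varepsilon^2$ and $r_j-r_{j-1}=2\varepsilon^3a_j+O^*(\varepsilon^4)$ uniformly in $j$. Summation yields $\sum a_j=O^*(\varepsilon)$. This sum is an integer, so it is zero. $\square$

**Conclusion 4.3.** Let $0<\eta<\frac12$.

(a) Let $k\ge3$ be fixed and odd. If the weighted problem can be solved in $O(n^{(k+1)/2-\eta})$ operations, then $k$-SUM can be solved in $O(m^{\lceil k/2\rceil-\eta})$ operations.

(b) If the weighted problem can be solved in time $N^{1/2-\eta}L^{O(1)}$, then for every fixed $k$, $k$-SUM can be solved in time $O\bigl(m^{(1/2-\eta)k+O(1)}\log^{O(1)}(2U)\bigr)$.

These implications do not prove optimality unconditionally. For the related Subset Sum problem, an improvement on the classical exponent has recently been announced [15]. For even $k$, the exponent of Theorem 3.1 exceeds the classical $k$-SUM exponent by one. The reduction also needs large weights, so we claim no lower bound for equal weights.

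## Appendix A: Envelopes of arcs

**Theorem A.1** (Agarwal, Sharir and Shor [16]). Consider a sequence over $M$ symbols with no two equal neighbors and no subsequence $a,b,a,b,a,b$ with $a\ne b$. Its length is $O(M2^{\alpha(M)})$, where $\alpha$ is the inverse Ackermann function. In particular, its length is $O(M\log(2M))$.

Number the arcs of a family, and let the lowest-numbered minimal arc win at each point where some arc is finite.

**Lemma A.2.** The envelope of $M$ arcs has $O(M\log(2M))$ cells. Two envelopes can be merged in one pass, with linearly many operations and $O(1)$ cells in memory. The envelope of $M$ arcs can be computed in $O(M\log^2(2M))$ operations.

**Proof.** On the common interval of two arcs, the preference between them changes at most twice. It changes at most once more at each end of that interval. So Theorem A.1 applies to the sequence of winners. At most $M+1$ cells have no winner.

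To merge, traverse the common refinement of the two cell lists. Split each part where the preference between its two arcs changes, and join neighboring parts with the same winner. Comparing roots of quadratics takes $O(1)$ arithmetic operations and sign tests. Merging along a balanced binary tree proves the last assertion. $\square$
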